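# Tempered Radial Projection: An Analytic Constraint Layer with Global Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be made to respect a convex constraint by appending a layer that maps $\mathbb R^n$ onto the interior of the feasible set. Schneider and Kuhn proved that their soft-radial projection is such a homeomorphism and that its Jacobian is invertible almost everywhere. That Jacobian is discontinuous, and its rank says nothing about boundary optima, which lie at infinity in latent space. We introduce *Tempered Radial Projection* (TRP). For every closed convex set with nonempty interior, TRP is a real-analytic diffeomorphism whose smallest singular value has an explicit lower bound at every point. For bounded sets, its Jacobian is globally Lipschitz, with a constant depending only on the ratio of outer to inner radius. Through this layer, constant-step gradient descent minimizes every smooth convex loss from every initialization at rate $O(k^{-1/2})$, including when all optima lie on the boundary. On any set with a corner, no ray-preserving layer with Lipschitz Jacobian has a better rate. We also determine the threshold for how slowly the Jacobian of a smooth layer can decay. For polyhedra and ellipsoids, TRP has a closed form.

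## 1 Introduction

Learned controllers and allocation policies often have to satisfy hard constraints on every input. A fixed output layer can guarantee this, but every gradient used in training must then pass through that layer. We ask how regular such a layer can be, and whether gradient descent through it reaches the constrained optimum.

**Setup.** Let $\mathcal C\subseteq\mathbb R^n$ be closed and convex with nonempty interior. A policy has the form $p\circ g_\theta$, where $g_\theta$ is an unconstrained model and $p:\mathbb R^n\to\mathcal C$ is a *layer*. Following [1, Section 3], we isolate the effect of the layer by studying the latent objective $f=\ell\circ p$ for a loss $\ell$.

**Feasibility by construction.** The main theorem of Schneider and Kuhn [1] states that their soft-radial projection (SRP) is a homeomorphism from $\mathbb R^n$ onto $\operatorname{Int}(\mathcal C)$. They also show that its Jacobian exists almost everywhere and is invertible where it exists.

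Two difficulties remain. First, SRP is not differentiable on $\partial\mathcal C$, and on polytopes it has further kinks where the active facet changes. Second, full rank does not by itself give convergence. The convergence result in [1, Proposition 3.6] assumes bounded iterates, whereas the latent variable must diverge to approach a boundary optimum.

**Tempered Radial Projection.** We divide $u$ by a smoothed gauge of $\mathcal C$ whose temperature decreases with $\|u\|$. For a polyhedron $\{x:c_i^\top x\le1,\ i=1,\dots,m\}$, the layer is
$$
p(u)=\frac{u}{\mu+\mu\log\big(1+\sum_{i}e^{c_i^\top u/\mu}\big)},\qquad \mu=\frac1{\sqrt{1+\|u\|^2}} .
$$
This schedule keeps second derivatives bounded while approaching the boundary at the fastest order that a corner permits.

**Related work.** TRP belongs to the family of ray-based layers [1–4]. The existence of analytic diffeomorphisms onto bounded open convex sets is classical [11, 12]. Our contribution lies in the uniform bounds and their consequences. The global rates under reparameterization that we know of either retain a projection in latent space [5, 6] or concern particular sets [7, 10]. We know of no earlier global rate for unconstrained gradient descent through a fixed bijective layer on an arbitrary convex body. Appendix A gives details.

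**Contributions.**

- We strengthen the homeomorphism and Jacobian theorems of [1]. For the same class of sets, we obtain an analytic diffeomorphism with a singular-value bound everywhere. For bounded sets, it has a globally Lipschitz Jacobian (Theorem 2.4).
- We show that a singular-value bound $\omega(\|u\|)$ is attainable if $\int_0^\infty\omega$ is smaller than the distance from the anchor to the boundary, and unattainable if it is larger (Theorem 2.5).
- We prove global convergence of gradient descent and stochastic gradient descent without assuming bounded iterates (Theorems 3.3 and 3.4).
- We prove that the rate $k^{-1/2}$ is optimal among smooth ray-preserving layers. We also show that on some convex bodies no smooth layer of any shape attains the $O(1/k)$ rate of projected gradient descent (Theorems 3.5 and 3.6).

**Notation.** Norms are Euclidean or spectral, and $B$ is the closed unit ball. We write $J_q$ for the Jacobian of $q$, $\sigma_{\min}$ for the smallest singular value, and $a^\pm=\max\{\pm a,0\}$. A map $q$ is *ray-preserving* if $q(u)\in\mathbb R_+u$ for all $u$. All proofs are in Appendix B.

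## 2 Tempered Radial Projection Layer

**Coordinate convention.** Fix an anchor in $\operatorname{Int}(\mathcal C)$. After translating and rescaling, we may assume that the anchor is $0$ and that $B\subseteq\mathcal C$. The gauge $\gamma(u)=\inf\{t>0:u\in t\mathcal C\}$ is then sublinear, with $0\le\gamma(u)\le\|u\|$. Moreover, $\mathcal C=\{\gamma\le1\}$ and $\operatorname{Int}(\mathcal C)=\{\gamma<1\}$. If $\mathcal C\subseteq RB$, then $R\ge1$ and $\gamma(u)\ge\|u\|/R$.

**Definition 2.1** (Smooth gauge). A *smooth gauge with excess* $A\ge1$ is a real-analytic convex function $\Phi:\mathbb R^n\to\mathbb R$ such that
$$
\gamma+1\le\Phi\le\gamma+A\qquad\text{and}\qquad\|\nabla^2\Phi\|\le1 .
$$

**Definition 2.2** (Tempered Radial Projection). Given a smooth gauge $\Phi$, define
$$
\mu(u)=(1+\|u\|^2)^{-1/2},\qquad \Psi(u)=\mu(u)\,\Phi\big(u/\mu(u)\big),\qquad p(u)=\frac{u}{\Psi(u)} .
$$

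**Regularity of components.** The construction needs no assumption on $\partial\mathcal C$, and the excess need not grow with the dimension.

**Lemma 2.3** (Existence of smooth gauges). *Every closed convex set $\mathcal C\supseteq B$ has a smooth gauge with excess $A=2$.*

**Structural and differential properties of $p$.** The following is our main result on the layer.

**Theorem 2.4** (Analytic diffeomorphism). *Let $\mathcal C\supseteq B$ be closed and convex, and let $\Phi$ be a smooth gauge with excess $A$.*

1. *The map $p$ is a ray-preserving real-analytic diffeomorphism from $\mathbb R^n$ onto $\operatorname{Int}(\mathcal C)$.*
2. *For every $u$, we have $\sigma_{\min}(J_p(u))\ge(6A^2)^{-1}(1+\|u\|^2)^{-3/2}$.*
3. *If $\mathcal C\subseteq RB$, then for all $u,u'$,*
$$
\|J_p(u)\|\le3AR^{3/2},\qquad\|J_p(u)-J_p(u')\|\le18A^2R^2\,\|u-u'\| .
$$

In particular, every convex body with $B\subseteq\mathcal C\subseteq RB$ has such a layer with a $72R^2$-Lipschitz Jacobian, whatever its dimension or number of faces.

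**Limits of non-saturation.** The bound in part 2 decays at infinity. The next theorem shows how much decay is unavoidable.

**Theorem 2.5** (Saturation threshold). *Let $\mathcal C\ne\mathbb R^n$ and $\delta=\operatorname{dist}(0,\partial\mathcal C)$. Let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing, and consider the condition*
$$
\sigma_{\min}(J_q(u))\ge\omega(\|u\|)\quad\text{for all }u\in\mathbb R^n. \tag{1}
$$

1. *If a $C^1$ map $q:\mathbb R^n\to\mathcal C$ with $q(0)=0$ satisfies (1), then $\int_0^\infty\omega\le\delta$.*
2. *If $\int_0^\infty\omega<\delta$, then some ray-preserving $C^\infty$ diffeomorphism $q:\mathbb R^n\to\operatorname{Int}(\mathcal C)$ satisfies (1).*

Thus a bound of order $1/(\|u\|\log^2\|u\|)$ is attainable, and a bound of order $1/\|u\|$ is not. Any convergence proof must therefore allow the Jacobian to degenerate at infinity.

## 3 Optimization Guarantees

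We now study first-order methods on $f=\ell\circ p$.

**Assumption 3.1** (Bounded set and smooth loss). We have $B\subseteq\mathcal C\subseteq RB$. The loss $\ell:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and $\|\nabla\ell\|\le G$ on $\mathcal C$.

Set
$$
K=9A^2R^3L+18A^2R^2G,\qquad D=7A^2R,\qquad \ell^\star=\min_{\mathcal C}\ell .
$$
By Theorem 2.4, $\nabla f$ is $K$-Lipschitz on all of $\mathbb R^n$. We measure constrained stationarity by the Frank–Wolfe gap
$$
\operatorname{Gap}(x)=\max_{z\in\mathcal C}\nabla\ell(x)^\top(x-z).
$$
It vanishes exactly at the first-order stationary points of $\ell$ on $\mathcal C$, including those on the boundary. For convex $\ell$, it is at least $\ell(x)-\ell^\star$.

**First-order correspondence.** Schneider and Kuhn show that a global Polyak–Łojasiewicz inequality fails for SRP. For TRP, the following substitute holds globally.

**Lemma 3.2** (Gradient domination up to a radial term). *Under Assumption 3.1, let $x=p(u)$, $S=1+\|u\|^2$ and $a=\nabla\ell(x)^\top x$. Then*
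$$
\operatorname{Gap}(x)\le D\big(\sqrt S\,\|\nabla f(u)\|+a^+\big), \tag{2}
$$
$$
2u^\top\nabla f(u)=\kappa\,a/S\quad\text{for some }\kappa\in[1/D,D]. \tag{3}
$$

By (2), a large gap can coexist with a small value of $\sqrt S\|\nabla f\|$ only when $a>0$. By (3), the negative gradient then has an inward component, which moves the iterate out of the saturated region.

**Global convergence.** These two facts yield explicit rates. We have not optimized the constants.

**Theorem 3.3** (Gradient descent). *Under Assumption 3.1, let $u_0\in\mathbb R^n$ and $0<\eta\le1/K$. Put $u_{k+1}=u_k-\eta\nabla f(u_k)$, $x_k=p(u_k)$ and $S_0=1+\|u_0\|^2$. The following hold for every $N\ge1$.*

1. *If $\ell$ is convex on $\mathbb R^n$, then*
$$
\ell(x_N)-\ell^\star\le\frac1\eta\left(\frac{91D^4}{\sqrt N}+\frac{64D^2S_0^2}{N}\right).
$$
2. *Without convexity,*
$$
\min_{k<N}\operatorname{Gap}(x_k)\le\frac1\eta\left(\frac{2D^2}{N^{1/5}}+\frac{48D^2S_0^2}{N}\right).
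$$

*Proof intuition.* Each step either makes progress on the loss or retreats toward the anchor. Total retreat is bounded by the initial radius and earlier outward motion. Up to a summable error, outward motion occurs only during progress steps. For convex losses, a retreat also certifies that all earlier outward forces were weak, which gives the exponent $1/2$.

**Theorem 3.4** (Stochastic gradient descent). *Under Assumption 3.1, let $u_{k+1}=u_k-\eta_kJ_p(u_k)^\top\hat g_k$ be adapted to a filtration $(\mathcal F_k)$, with $u_0$ fixed and $x_k=p(u_k)$. Suppose that*
$$
\mathbb E[\hat g_k\mid\mathcal F_k]=\nabla\ell(x_k),\qquad\mathbb E[\|\hat g_k\|^2\mid\mathcal F_k]\le\sigma^2,
$$
*and that the deterministic steps $\eta_k>0$ satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Then, almost surely, $\ell(x_k)$ converges and $\liminf_k\operatorname{Gap}(x_k)=0$. If $\ell$ is convex, then $\ell(x_k)\to\ell^\star$ almost surely.*

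**Optimality of the rate.** Our lower bounds cover every method that satisfies the sufficient-decrease condition of [17]. Call $(u_k)$ a *$b$-descent sequence* for $f$ if
$$
\|u_{k+1}-u_k\|^2\le b\,\big(f(u_k)-f(u_{k+1})\big)\quad\text{for all }k,
$$
where $b>0$. Gradient descent with $\eta\le1/K$ qualifies with $b=2\eta$. Armijo line search and the proximal point method also qualify when their step sizes are bounded.

A *corner* of $\mathcal C$ is a boundary point with two distinct supporting hyperplanes. Every polytope of dimension at least two has one.

**Theorem 3.5** (Ray-preserving layers). *If $\mathcal C$ has a corner, there is an affine loss $\ell$ with $\min_{\mathcal C}\ell=0$ and the following property. For every ray-preserving $q:\mathbb R^n\to\mathcal C$ with Lipschitz Jacobian, every $b$-descent sequence for $\ell\circ q$ satisfies*
$$
\limsup_{k\to\infty}\sqrt k\;\ell(q(u_k))>0 .
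$$

The exponent in Theorem 3.3(1) is therefore optimal in this class. Giving up ray preservation, injectivity and strict feasibility still does not recover the $O(1/k)$ rate.

**Theorem 3.6** (Arbitrary smooth layers). *For each $n\ge3$ there is a convex body $B\subseteq\mathcal C\subseteq2B$ in $\mathbb R^n$ with the following property. Let $q:\mathbb R^n\to\mathcal C$ have Lipschitz Jacobian, and fix $u_0\in\mathbb R^n$ and $b,c,\theta>0$. Suppose that for every linear loss $\ell$ with $\|\nabla\ell\|=1$, some $b$-descent sequence for $\ell\circ q$ starting at $u_0$ satisfies $\ell(q(u_k))-\ell^\star\le ck^{-\theta}$ for all $k\ge1$. Then*
$$
\theta\le\frac{3n}{4n-2}<1 .
$$

## 4 Constrained Universal Approximation

The added regularity costs no expressivity. The approximation argument of [1] carries over, and for bounded sets the required latent norm is explicit.

**Corollary 4.1** (Universal approximation). *Let $\mathcal Z\subset\mathbb R^d$ be compact, and let $\mathcal G$ be dense in $C(\mathcal Z,\mathbb R^n)$. Then $p\circ\mathcal G$ is dense in $C(\mathcal Z,\mathcal C)$ in the uniform norm. If $\mathcal C\subseteq RB$ and $\tau\in(0,1)$, then $\|p^{-1}(x)\|^2\le AR/\tau$ for all $x\in(1-\tau)\mathcal C$.*

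## 5 Implementation Details

A forward pass requires one evaluation of $\Phi$.

*Case 1: Polyhedra.* Write $\mathcal C=\{x:c_i^\top x\le1,\ i=1,\dots,m\}$. Since $B\subseteq\mathcal C$, we have $\|c_i\|\le1$. Take
$$
\Phi(y)=1+\log\Big(1+\sum_ie^{c_i^\top y}\Big).
$$
Here $\gamma(y)=\max\{0,\max_ic_i^\top y\}$, so we may take $A=1+\log(m+1)$. The Hessian is the covariance matrix of a distribution on $\{0,c_1,\dots,c_m\}$ and thus has norm at most $1$. The cost is $O(mn)$, as for SRP.

*Case 2: Ellipsoids.* For $\mathcal C=\{x:\|Qx\|\le1\}$ with $\|Q\|\le1$, take $\Phi(y)=1+\sqrt{1+\|Qy\|^2}$ and $A=2$.

*Case 3: General convex sets.* The proof of Lemma 2.3 gives $\Phi$ as a Gaussian average of a Moreau envelope. It need not have a closed form.

## 6 Conclusion

The soft-radial homeomorphism can be replaced by an analytic diffeomorphism, with uniform derivative bounds on every convex body. Gradient descent through the resulting layer reaches boundary optima from any initialization. Its rate on smooth convex losses is the best that smooth ray-preserving layers allow.

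**Limitations.** The convergence results concern the latent objective on bounded sets. They do not establish global convergence in the weights of a network. For layers that do not preserve rays, the best exponent valid on all convex bodies in dimension $n\ge3$ remains open between $1/2$ and $3n/(4n-2)$. We do not claim that the nonconvex exponent $1/5$ is optimal, and we report no experiments.

## Appendix A: Related Work

### A.1 Optimization Approaches

**Constrained latent variables.** Hom-PGD [5] transfers a convex problem to a ball by a homeomorphism and runs projected gradient descent there. The hidden-convexity theory of [6] treats transformations with a Lipschitz inverse. For our problem, that hypothesis would concern the inverse of $p$, which cannot be Lipschitz because it maps a bounded set onto $\mathbb R^n$. These methods can be faster than ours, but on bounded feasible sets they keep a constraint on the latent variable.

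**Particular feasible sets.** Bhaya, Mirandola and Mayrink Verdun [7] prove global $O(1/k)$ rates, including for boundary optima, for the square parameterization of the orthant and a spherical chart of the simplex. Their results for general charts assume geodesic convexity and hold up to an exit time. Mei et al. [10] obtain $O(1/k)$ rates with instance-dependent constants for softmax policy gradients. None of these maps is a ray-preserving layer about an interior anchor, so the results are consistent with Theorem 3.5.

Larson, Padidar and Wild [8] reach boundary KKT points of boxes by repeatedly sharpening a sigmoid. Leplat [9] studies mirror-type dynamics on orthants, boxes and simplices.

### A.2 Constructive Geometric Layers

Rescaling along rays from an anchor appears in [2–4], and the goal of a radial homeomorphism onto the interior is taken from [1]. The gradient of a log-Laplace transform is a classical analytic diffeomorphism onto the interior of a convex body [11, 12]. It is generally not ray-preserving, and it requires an integral over the body or a sum over its vertices.

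The ingredients of TRP also have precedents. Smoothing by $\mu\Phi(\cdot/\mu)$ is standard [13, 14]. The map $y\mapsto y/\Phi(y)$ is related to the projective transformation behind radial duality [15, 16]. What we add is the coupling of the temperature to the latent norm, together with the upper and lower bounds above.

## Appendix B: Proofs

### B.1 Proofs of Section 2

**Proof of Lemma 2.3.** The gauge is convex and $1$-Lipschitz. Its Moreau envelope
$$
M(y)=\min_z\{\gamma(z)+\tfrac12\|y-z\|^2\}
$$
is therefore convex, has a $1$-Lipschitz gradient, and satisfies $\gamma-\frac12\le M\le\gamma$. Let $\xi\sim\mathcal N(0,I/(4n))$, so that $\mathbb E\|\xi\|\le\frac12$. Define
$$
\Phi(y)=\tfrac32+\mathbb E\,M(y+\xi).
$$
Averaging preserves convexity and the Lipschitz constant of the gradient. The Gaussian convolution of a function of linear growth extends to an entire function, so $\Phi$ is real-analytic. Jensen's inequality gives $\Phi\ge\frac32+M\ge\gamma+1$. Finally, $\Phi(y)\le\frac32+\mathbb E\gamma(y+\xi)\le\gamma(y)+2$. ∎

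We next collect the estimates on $\Psi$ that are used throughout.

**Lemma B.1.** *Let $\mu=\mu(u)$, $y=u/\mu$ and $H=\Psi(u)-u^\top\nabla\Psi(u)$. Then*
$$
\gamma(u)+\mu\le\Psi(u)\le\gamma(u)+A\mu\le2A/\mu, \tag{4}
$$
$$
\|\nabla\Psi(u)\|\le2A,\qquad\nabla\Psi(u)^\top z\le\gamma(z)+A\mu^2\|z\|\quad\text{for all }z, \tag{5}
$$
$$
\mu\le H\le2A\mu,\qquad\|\nabla^2\Psi(u)\|\le6A/\mu. \tag{6}
$$
*If $\mathcal C\subseteq RB$, then also*
$$
\mu\Psi(u)\ge1/R,\qquad\Psi(u)^2\ge1/R. \tag{7}
$$

*Proof.* We repeatedly use $\mu\le1$ and $\mu\|u\|\le1$. Homogeneity of $\gamma$ gives (4).

*First derivatives.* For $t>0$, convexity gives
$$
\Phi(y)+t\nabla\Phi(y)^\top z\le\Phi(y+tz)\le\gamma(y)+t\gamma(z)+A .
$$
Dividing by $t$ and letting $t\to\infty$ shows that $\nabla\Phi(y)^\top z\le\gamma(z)$. In particular, $\|\nabla\Phi\|\le1$.

Put $\beta=\Phi(y)-y^\top\nabla\Phi(y)$. Then $\beta\ge\Phi(y)-\gamma(y)\ge1$, and convexity gives $\beta\le\Phi(0)\le A$. Since $\nabla\mu=-\mu^3u$, the chain rule yields
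$$
\nabla\Psi=\nabla\Phi(y)-\beta\mu^3u,\qquad H=\mu\beta\,(1+\mu^2\|u\|^2).
$$
This proves (5) and the bounds on $H$.

*Second derivatives.* The Hessian of $(u,\mu)\mapsto\mu\Phi(u/\mu)$ has quadratic form
$$
(e,t)\mapsto\mu^{-1}(e-ty)^\top\nabla^2\Phi(y)(e-ty).
$$
With $P=I+\mu^2uu^\top$, it follows that
$$
\nabla^2\Psi=\mu^{-1}P\,\nabla^2\Phi(y)\,P+\beta\mu^3(3\mu^2uu^\top-I).
$$
As $\|P\|\le2$, the norm is at most $4/\mu+2A\mu^3\le6A/\mu$.

*Bounded sets.* We have $\mu\|u\|=\sqrt{1-\mu^2}\ge1-\mu^2$. Thus $\mu\Psi\ge(\mu\|u\|+\mu^2)/R\ge1/R$. Since $\Psi\ge\mu$, the second inequality in (7) follows. ∎

**Proof of Theorem 2.4.**

*Bijectivity.* The function $\Psi$ is analytic and positive, so $p$ is analytic and ray-preserving. For a unit vector $v$, write $p(tv)=\psi_v(t)v$, where $\psi_v(t)=t/\Psi(tv)$. Then $\psi_v(0)=0$ and $\psi_v'=H/\Psi^2>0$. By (4), $\psi_v(t)\to1/\gamma(v)\in[1,\infty]$ as $t\to\infty$. Hence $p$ maps each ray bijectively onto its intersection with $\operatorname{Int}(\mathcal C)$.

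*Invertibility.* Let $x=p(u)$. Since $1-x^\top\nabla\Psi=H/\Psi>0$, the Sherman–Morrison formula gives
$$
J_p=\frac{I-x\nabla\Psi^\top}{\Psi},\qquad J_p^{-1}=\Psi\Big(I+\frac{u\nabla\Psi^\top}{H}\Big). \tag{8}
$$
The analytic inverse function theorem now proves part 1. By (4)–(6),
$$
\|J_p^{-1}\|\le\frac{2A}\mu\Big(1+\frac{2A}{\mu^2}\Big)\le\frac{6A^2}{\mu^3},
$$
which is part 2.

*Uniform bounds.* If $\mathcal C\subseteq RB$, then (5), (7) and (8) give $\|J_p\|\le3AR/\Psi\le3AR^{3/2}$. Differentiating $\Psi(u)p(u)=u$ in unit directions $e$ and $e'$ gives
$$
\Psi\,p''[e,e']=-(e^\top\nabla^2\Psi\,e')\,x-(\nabla\Psi^\top e)J_pe'-(\nabla\Psi^\top e')J_pe .
$$
Therefore
$$
\|p''[e,e']\|\le\frac{6AR}{\mu\Psi}+\frac{12A^2R}{\Psi^2}\le18A^2R^2 .\qquad∎
$$

**Proof of Theorem 2.5.** After dividing $\mathcal C$, $q$ and $\omega$ by $\delta$, we may assume that $\delta=1$.

*Necessity.* A supporting hyperplane at a boundary point nearest to $0$ gives a unit vector $c$ with $c^\top x\le1$ on $\mathcal C$. The function $\phi=c^\top q$ satisfies $\|\nabla\phi(u)\|\ge\omega(\|u\|)>0$. The field $\nabla\phi/\|\nabla\phi\|$ is continuous and bounded. By Peano's theorem, it has an integral curve $u(t)$ defined for all $t\ge0$, with $u(0)=0$. Since $\|u(t)\|\le t$ and $\omega$ is nonincreasing,
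$$
1\ge\phi(u(t))=\int_0^t\|\nabla\phi(u(s))\|\,ds\ge\int_0^t\omega(s)\,ds .
$$

*Sufficiency, step 1: an almost nonexpansive diffeomorphism onto the ball.* Take TRP with $A=2$, and define $\zeta_1(x)=\mu(u)u$ for $u=p^{-1}(x)$. This is a ray-preserving diffeomorphism from $\operatorname{Int}(\mathcal C)$ onto $\operatorname{Int}(B)$. The Jacobian of $u\mapsto\mu(u)u$ has norm at most $\mu$ and sends $u$ to $\mu^3u$. Hence (8) gives
$$
\|J_{\zeta_1}\|\le\Psi\Big(\mu+\frac{2A\mu^3\|u\|}{H}\Big)\le6A^2=24 .
$$

Fix $\varepsilon\in(0,1)$. Choose a smooth nondecreasing $\chi$ with $\chi(t)=t$ near $0$, $\chi=1$ on $[1,\infty)$, and $\chi'\le1+\varepsilon$. The map $\zeta_0(x)=\chi(\|x\|)x/\|x\|$ is smooth, with $\|J_{\zeta_0}\|\le1+\varepsilon$. Put $\zeta=(1-\varepsilon)\zeta_0+\varepsilon\zeta_1$. Then $\|J_\zeta\|\le1+24\varepsilon$.

We can write $\zeta(x)=\lambda(x)x$ with $\lambda$ smooth and positive. For a unit vector $v$, the profile $t\mapsto t\lambda(tv)$ has positive derivative. It tends to $1$ as $t\uparrow1/\gamma(v)$, because $1/\gamma(v)\ge1$. Also,
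$$
\det J_\zeta=\lambda^{n-1}(\lambda+x^\top\nabla\lambda)>0,
$$
since the last factor is the derivative of the profile. Thus $\zeta$ is a diffeomorphism from $\operatorname{Int}(\mathcal C)$ onto $\operatorname{Int}(B)$.

*Sufficiency, step 2: the radial profile.* Extend $\omega$ by the constant $\omega(0)$ to negative arguments, and convolve it with a smooth probability density supported in $[s,2s]$. The result $\omega_1$ is smooth, positive, nonincreasing and constant near $0$. It satisfies $\omega(t)\le\omega_1(t)\le\omega(t-2s)$. For small $s>0$, we therefore have $V:=\int_0^\infty\omega_1<1$.

Let $\Omega(t)=V^{-1}\int_0^t\omega_1$ and $T(u)=\Omega(\|u\|)u/\|u\|$. This is a smooth diffeomorphism from $\mathbb R^n$ onto $\operatorname{Int}(B)$. At radius $t$, its radial singular value is $\Omega'(t)$ and its tangential singular values are $\Omega(t)/t\ge\Omega'(t)$. Hence $q=\zeta^{-1}\circ T$ satisfies
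$$
\sigma_{\min}(J_q(u))\ge\frac{\omega(\|u\|)}{V(1+24\varepsilon)} .
$$
Choosing $\varepsilon$ so that $V(1+24\varepsilon)\le1$ completes the proof. ∎

### B.2 Proofs of Section 3

**Proof of Lemma 3.2.** Let $g=\nabla\ell(x)$. By (8),
$$
g=\Psi\,\nabla f+a\,\nabla\Psi .
$$
Taking the inner product with $u=\Psi x$ gives $u^\top\nabla f=aH/\Psi$. By (4), (6) and (7),
$$
\frac{\mu^2}{2A}\le\frac H\Psi\le2AR\mu^2 .
$$
Since $S=\mu^{-2}$, this proves (3) with $\kappa=2SH/\Psi\in[1/A,4AR]$.

For $z\in\mathcal C$, we have
$$
g^\top(x-z)=\Psi\,\nabla f^\top(x-z)+a\,\nabla\Psi^\top(x-z).
$$
The first term is at most $4AR\sqrt S\|\nabla f\|$. If $a\ge0$, the second is at most $4ARa$.

If $a<0$, use (5) and $\nabla\Psi^\top x=1-H/\Psi$ to obtain
$$
\nabla\Psi^\top(z-x)\le AR\mu^2+H/\Psi\le3A^2R\,H/\Psi .
$$
The second term is then at most $3A^2R\,|u^\top\nabla f|\le3A^2R\sqrt S\|\nabla f\|$. In both cases, (2) follows. ∎

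**Proof of Theorem 3.3.**

*Normalization.* Replacing $\ell$ by $\eta\ell$, we may assume that $\eta=1$ and $K\le1$. Then $GR\le1/18$ and $LR^2\le1/9$.

Write $\Delta_k=\ell(x_k)-\ell^\star$ and $d_k=\Delta_k-\Delta_{k+1}$. Let $S_k,a_k,\kappa_k$ be the quantities of Lemma 3.2 at $u_k$. The descent lemma and the gradient bound give
$$
d_k\ge\tfrac12\|\nabla f(u_k)\|^2,\qquad\sum_kd_k\le\Delta_0\le2GR\le\tfrac19,\qquad|a_k|\le\tfrac1{18}. \tag{9}
$$

*Radial motion.* By (3),
$$
S_{k+1}=S_k-\kappa_ka_k/S_k+\|\nabla f(u_k)\|^2 .
$$
The last terms sum to at most $2/9\le S_0$. Hence
$$
S_m+\frac1D\sum_{k<m}\frac{a_k^+}{S_k}\le W_m:=2S_0+D\sum_{k<m}\frac{a_k^-}{S_k}.
$$
Since $W_m$ is nondecreasing in $m$, we conclude that
$$
S_k\le W_m\ \text{ for }k\le m,\qquad\sum_{k<m}a_k^+\le DW_m^2. \tag{10}
$$

*Counting steps.* Suppose that numbers $\varepsilon,\varepsilon_k$ satisfy $0<\varepsilon\le\varepsilon_k\le\operatorname{Gap}(x_k)$ for all $k<N$. Call $k<N$ a *progress step* if $a_k\le\varepsilon_k/(2D)$, and a *retreat step* otherwise.

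At a progress step, (2) gives $\varepsilon_k/2\le D\sqrt{S_k}\|\nabla f(u_k)\|$. By (9), this implies $1/S_k\le8D^2d_k/\varepsilon_k^2$. Every step with $a_k^->0$ is a progress step. Combining these facts with (10), we obtain for $m\le N$:
$$
W_m\le2S_0+8D^3\sum_{k<m}\frac{a_k^-d_k}{\varepsilon_k^2}, \tag{11}
$$
$$
\#\{\text{progress steps}\}\le8D^2W_N\sum_{k<N}\frac{d_k}{\varepsilon_k^2}, \tag{12}
$$
$$
\#\{\text{retreat steps }k<m\}\le\frac{2D^2W_m^2}{\varepsilon}. \tag{13}
$$

*Convex losses: progress steps.* We may assume that $\varepsilon:=\Delta_N>0$. Take $\varepsilon_k=\Delta_k$, which is admissible by convexity and monotonicity. Since $d_k\Delta_k^{-s}\le\int_{\Delta_{k+1}}^{\Delta_k}t^{-s}dt$ for $s>0$,
$$
\sum_{k<N}\frac{d_k}{\Delta_k^2}\le\frac1\varepsilon,\qquad\sum_{k<N}\frac{d_k}{\Delta_k^{3/2}}\le\frac2{\sqrt\varepsilon}. \tag{14}
$$
By (9) and (11), $W_N\le2S_0+D^3/\varepsilon$. By (12), there are at most $16D^2S_0/\varepsilon+8D^5/\varepsilon^2$ progress steps.

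*Convex losses: retreat steps.* Let $x^\star$ minimize $\ell$ on $\mathcal C$. Put $g^\star=\nabla\ell(x^\star)$ and $a^\star=g^{\star\top}x^\star$. Optimality and convexity give $0\le g^{\star\top}(x_k-x^\star)\le\Delta_k$. For a convex function with $L$-Lipschitz gradient on $\mathbb R^n$, [18, Theorem 2.1.5] gives
$$
\|\nabla\ell(x_k)-g^\star\|^2\le2L\big(\Delta_k-g^{\star\top}(x_k-x^\star)\big)\le2L\Delta_k .
$$
Now $a_k-a^\star=(\nabla\ell(x_k)-g^\star)^\top x_k+g^{\star\top}(x_k-x^\star)$. Using $LR^2\le1/9$ and $\Delta_k\le1/9$, we get
$$
|a_k-a^\star|\le R\sqrt{2L\Delta_k}+\Delta_k\le\sqrt{\Delta_k}.
$$

If there is a retreat step, let $m<N$ be the last one. Then $a_m>0$, so $a^\star>-\sqrt{\Delta_m}$. It follows that $a_k^-\le2\sqrt{\Delta_k}$ for every $k\le m$. By (11) and (14),
$$
W_{m+1}\le2S_0+32D^3/\sqrt\varepsilon .
$$
By (13), there are at most $16D^2S_0^2/\varepsilon+4096D^8/\varepsilon^2$ retreat steps. Adding the two counts yields
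$$
N\le\frac{32D^2S_0^2}{\varepsilon}+\frac{4104D^8}{\varepsilon^2}.
$$
One of the two terms is at least $N/2$. As $\sqrt{8208}<91$, part 1 follows.

*General losses.* Take $\varepsilon_k=\varepsilon:=\min_{j<N}\operatorname{Gap}(x_j)$. We may assume that $\varepsilon>0$, and we have $\varepsilon\le2GR\le1$. By (9) and (11),
$$
W_N\le W:=2S_0+D^3/\varepsilon^2 .
$$
Since $W\ge1/\varepsilon$, (12) and (13) give
$$
N\le\frac{D^2W}{\varepsilon^2}+\frac{2D^2W^2}\varepsilon\le\frac{3D^2W^2}\varepsilon\le\frac{24D^2S_0^2}\varepsilon+\frac{6D^8}{\varepsilon^5}.
$$
Again one of the last two terms is at least $N/2$. Since $(12D^8)^{1/5}\le2D^2$, part 2 follows. ∎

**Proof of Theorem 3.4.** We use the Robbins–Siegmund theorem [19] in the following form. Let $Z_k,X_k,Y_k$ be nonnegative adapted sequences with
$$
\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k+X_k-Y_k .
$$
Then, almost surely on the event $\{\sum X_k<\infty\}$, the sequence $Z_k$ has a finite limit and $\sum Y_k<\infty$.

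Define $\Delta_k,S_k,a_k$ as in the preceding proof, without rescaling $\ell$. Smoothness of $f$, boundedness of $J_p$ and (3) give a constant $c$ such that
$$
\mathbb E[\Delta_{k+1}\mid\mathcal F_k]\le\Delta_k+c\eta_k^2-\eta_k\|\nabla f(u_k)\|^2, \tag{15}
$$
$$
\mathbb E[S_{k+1}\mid\mathcal F_k]\le S_k+\Big(c\eta_k^2+\frac{D\eta_ka_k^-}{S_k}\Big)-\frac{\eta_ka_k^+}{DS_k}. \tag{16}
$$
By (15), almost surely $\Delta_k$ converges and $\sum\eta_k\|\nabla f(u_k)\|^2<\infty$.

Fix $\varepsilon>0$ and consider the event $E=\{\liminf_k\operatorname{Gap}(x_k)>\varepsilon\}$. Let $\mathcal P=\{k:a_k\le\varepsilon/(2D)\}$. On $E$, inequality (2) gives
$$
1/S_k\le4D^2\|\nabla f(u_k)\|^2/\varepsilon^2
$$
for all large $k\in\mathcal P$. Hence $\sum_{k\in\mathcal P}\eta_k/S_k<\infty$ almost surely on $E$. Since $a_k^-$ is bounded and vanishes outside $\mathcal P$, also $\sum_k\eta_ka_k^-/S_k<\infty$ there.

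Applying the Robbins–Siegmund theorem to (16), we find that, almost surely on $E$, the sequence $S_k$ is bounded and $\sum_k\eta_ka_k^+/S_k<\infty$. The latter implies $\sum_{k\notin\mathcal P}\eta_k/S_k<\infty$. Thus $\sum_k\eta_k/S_k<\infty$ with $S_k$ bounded, contradicting $\sum\eta_k=\infty$.

So $E$ has probability zero for every $\varepsilon>0$. In the convex case, $0\le\Delta_k\le\operatorname{Gap}(x_k)$, so the limit of $\Delta_k$ is zero. ∎

The lower bounds use two elementary facts. First, if $\phi\ge0$ has a $\Lambda$-Lipschitz gradient on $\mathbb R^n$, then the descent lemma at $u-\nabla\phi(u)/\Lambda$ gives the standard inequality
$$
\|\nabla\phi(u)\|^2\le2\Lambda\,\phi(u). \tag{17}
$$
Second, let $(u_k)$ be a $b$-descent sequence for $f\ge0$. For $1\le m\le k\le2m$, the Cauchy–Schwarz inequality gives $\|u_k-u_m\|\le\sqrt{bm\,f(u_m)}$. Summing over dyadic blocks yields
$$
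\|u_k\|\le\|u_1\|+\sum_{j\ge0:\,2^j\le k}\sqrt{b\,2^jf(u_{2^j})}. \tag{18}
$$
Below, $K_q>0$ denotes a Lipschitz constant of $J_q$.

**Proof of Theorem 3.5.** Write the two supporting inequalities at the corner as $c_1^\top x\le1$ and $c_2^\top x\le1$. Since $B\subseteq\mathcal C$, we have $\|c_i\|\le1$. The two functionals are distinct and both equal $1$ at the corner, so they are linearly independent. Consequently,
$$
s:=\min_{t_1,t_2\in[1/2,1]}\|t_2c_1-t_1c_2\|>0 .
$$

Let $\ell(x)=1-\frac12(c_1+c_2)^\top x$ and $f=\ell\circ q$. The functions $\phi_i=1-c_i^\top q$ satisfy $0\le\phi_i\le2f$. By (17),
$$
\|J_q(u)^\top c_i\|\le2\sqrt{K_qf(u)} .
$$

Suppose that $f(u)\le1/4$, and put $x=q(u)$. Then $t_i:=c_i^\top x\in[1/2,1]$, so $\|x\|\ge1/2$ and $u\ne0$. Away from the origin, $q(u)=\lambda(u)u$, where $\lambda(u)=u^\top q(u)/\|u\|^2$ is $C^1$. At the chosen point, $\lambda\ge1/(2\|u\|)$.

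The vector $w=t_2c_1-t_1c_2$ is orthogonal to $x$, and hence to $u$. Therefore $J_q^\top w=\lambda w+(u^\top w)\nabla\lambda=\lambda w$. Comparing norms gives $s/(2\|u\|)\le4\sqrt{K_qf(u)}$. Equivalently,
$$
f(u)\,\|u\|^2\ge\frac{s^2}{64K_q}\qquad\text{whenever }f(u)\le\tfrac14. \tag{19}
$$

If $f(u_k)=o(k^{-1/2})$, then (18) gives $\|u_k\|=o(k^{1/4})$. Thus $f(u_k)\|u_k\|^2\to0$, contradicting (19). ∎

**Proof of Theorem 3.6.** The claimed property is invariant under rescaling, so we construct a body with $\frac12B\subseteq\mathcal C\subseteq B$. The idea is that the Jacobian must be small near each vertex, which forces the preimages of many vertices to spread out.

*The body.* Let $\mathbb S$ be the unit sphere. For $j\ge1$, set $r_j=r/j^2$ and $l_j=2^{-j}r_j$. Because $\sum j^{-2}<\infty$, for small $r\in(0,1/8]$ we can place points $w_j$ along a great circle so that the caps
$$
U_j=\{w\in\mathbb S:\|w-w_j\|<2r_j\}
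$$
are pairwise disjoint.

Let $Z_j$ be a maximal $l_j$-separated subset of $\{w\in\mathbb S:\|w-w_j\|\le r_j\}$. The $l_j$-neighborhoods of its points cover this cap. Comparing areas gives $|Z_j|\ge c_n2^{j(n-1)}$ for some $c_n>0$.

Let $\mathcal C$ be the closed convex hull of
$$
E=\Big(\mathbb S\setminus\bigcup_jU_j\Big)\cup\bigcup_jZ_j .
$$
Every point of $\mathbb S$ is within $3r$ of $E$. Hence the support function of $\mathcal C$ is at least $1/2$ on $\mathbb S$, and $\frac12B\subseteq\mathcal C\subseteq B$.

*The Jacobian near a vertex.* Fix $j$, and let $l=l_j$ and $z\in Z_j$. Every other point $w\in E$ is at distance at least $l$ from $z$. Thus
$$
z^\top(z-w)=\tfrac12\|z-w\|^2\ge\tfrac l2\|z-w\|.
$$
The inequality between the outer terms defines a closed convex set of points $w$. Therefore
$$
\ell_z(x):=z^\top(z-x)\ge\tfrac l2\|z-x\|\qquad\text{for all }x\in\mathcal C. \tag{20}
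$$
Up to an additive constant, $\ell_z$ is a linear loss with unit gradient. Its minimum on $\mathcal C$ is $0$.

For a unit vector $e$, (20) gives $0\le(z+\frac l2e)^\top(z-x)\le2\ell_z(x)$ on $\mathcal C$. Suppose that $\ell_z(q(u))\le l^3$. Then $\|q(u)-z\|\le2l^2$, and (17) gives
$$
\|J_q(u)^\top z\|\le\sqrt{2K_ql^3},\qquad\|J_q(u)^\top(z+\tfrac l2e)\|\le\sqrt{8K_ql^3}.
$$
Subtracting and maximizing over $e$ yields $\|J_q(u)\|\le9\sqrt{K_ql}$.

*Separation of preimages.* Suppose also that $\ell_{z'}(q(u'))\le l^3$ for some $z'\in Z_j\setminus\{z\}$. With $t=\|u-u'\|$, we have
$$
\frac l2\le l-4l^2\le\|q(u)-q(u')\|\le9\sqrt{K_ql}\;t+\frac{K_q}2t^2 .
$$
This forces $t\ge\frac1{20}\sqrt{l/K_q}$.

*Packing.* Suppose that the hypothesis holds for some $\theta>3n/(4n-2)$. Decreasing $\theta$ if necessary, we may assume that $3n/(4n-2)<\theta<1$.

Set $k=\lceil(c/l^3)^{1/\theta}\rceil$. For $z\in Z_j$, let $u^z$ be the $k$-th term of the sequence associated with $\ell_z$. Then $\ell_z(q(u^z))\le l^3$, so these $|Z_j|$ points are $\frac1{20}\sqrt{l/K_q}$-separated.

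Each sequence has $\|u_1-u_0\|\le\sqrt{2b}$. By (18),
$$
\|u^z\|=O\big(k^{(1-\theta)/2}\big)=O\big(l^{-3(1-\theta)/(2\theta)}\big),
$$
uniformly in $z$ and $j$. A ball of radius $\rho$ contains at most $(1+2\rho/t)^n$ points that are $t$-separated. Hence
$$
|Z_j|^{1/n}=O\big(l_j^{\,1-3/(2\theta)}\big).
$$
Since $\log_2(1/l_j)=j+O(\log j)$, taking logarithms and letting $j\to\infty$ gives
$$
\frac{n-1}n\le\frac3{2\theta}-1 .
$$
This says $\theta\le3n/(4n-2)$, a contradiction. ∎

### B.3 Proofs of Section 4

**Proof of Corollary 4.1.** We follow the argument of [1]. Let $h\in C(\mathcal Z,\mathcal C)$ and $\tau\in(0,1)$. The function $(1-\tau)h$ takes values in $\operatorname{Int}(\mathcal C)$, so $\phi=p^{-1}\circ((1-\tau)h)$ is continuous.

Choose $g_i\in\mathcal G$ converging uniformly to $\phi$. Since $p$ is uniformly continuous on a compact neighborhood of $\phi(\mathcal Z)$, the functions $p\circ g_i$ converge uniformly to $(1-\tau)h$. Letting $\tau\downarrow0$ proves density.

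For the last claim, let $u\ne0$ satisfy $p(u)\in(1-\tau)\mathcal C$. By (4), $\gamma(u)\le(1-\tau)(\gamma(u)+A\mu)$. Therefore
$$
\tau\|u\|/R\le\tau\gamma(u)\le A\mu\le A/\|u\| ,
$$
which gives $\|u\|^2\le AR/\tau$. ∎
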